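# Subspace Optimization with Subspaces Chosen in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether iterated subspace minimization can converge on nonconvex problems if its subspaces are fixed before the objective is known and its steps have no safeguard. Powell showed in 1973 that the cyclic coordinate directions fail. For subspaces of dimension below $n/2$, we show that every sequence fails if level sets may be unbounded. Every sequence with finitely many distinct members fails even with a bounded level set. Nevertheless, in each subspace dimension, including one, a single sequence works for all smooth functions with a bounded level set. It finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ iterations. We also obtain a sequence of lines whose complexity is polynomial in both $n$ and $1/\epsilon$.

## 1 Introduction

We study the minimization of a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ without constraints. The following assumption is in force throughout.

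**Assumption 1.1.** The infimum $f_*$ of $f$ is finite, and $f$ has an $L$-Lipschitz gradient for some $L>0$.

Given iterates $\{x_k\}$, we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $K_\epsilon=\min\{k:\|g_k\|\le\epsilon\}$. The orthogonal projection onto a subspace $V$ is $P_V$.

The framework of Conn et al. [4], called OptimIST by Zhang [14], obtains $x_{k+1}$ by approximately minimizing $f$ on $x_k+\mathcal S_k$, where $\mathcal S_k$ is a subspace. For convex functions with bounded level sets, Zhang proves that a monotone run has $f_k\to f_*$ exactly when the subproblem errors and $\operatorname{dist}(g_k,\mathcal S_k)$ tend to zero. He meets the latter requirement by putting an approximate gradient into $\mathcal S_k$.

Our question is whether this information can be dispensed with. *Does one fixed sequence of low-dimensional subspaces guarantee $\liminf_k\|g_k\|=0$ for all smooth functions?*

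Powell's examples [11] suggest that it does not. The convergence theorems that we know for prescribed subspaces require two large blocks, extra assumptions such as convexity or unique subproblem solutions, or a safeguarded step (see Section 4). We prove that a bounded level set is enough, provided that the subspaces are suitably chosen.

## 2 A subspace framework with prescribed subspaces

Fix $p$ with $1\le p<n$. A *schedule* is a sequence $\{\mathcal S_k\}$ of $p$-dimensional subspaces of $\mathbb R^n$ that does not depend on $f$. We abbreviate $P_{\mathcal S_k}$ to $P_k$.

> **Algorithm 2.1** (OptimIST with a schedule)
>
> Input: $f$, $x_0$, and a schedule $\{\mathcal S_k\}$.
>
> At iteration $k\ge0$, take an approximate minimizer $x_{k+1}$ of $f$ on $x_k+\mathcal S_k$ with $f_{k+1}\le f_k$.

Any resulting sequence is a *run*. Its *gaps* are
$$\xi_k=f_{k+1}-\inf\{f(x):x\in x_k+\mathcal S_k\},$$
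and the run is *exact* if they all vanish. As in [14], minimizers need not be unique. Evaluating $f$ at $x_k-P_kg_k/L$ gives
$$\|P_kg_k\|^2\le 2L(f_k-f_{k+1}+\xi_k).\tag{2.1}$$

We first characterize the schedules that work under Assumption 1.1 alone. For $k\ge1$, let
$$\theta_k=\min\{\|P_ku\|:u\perp\mathcal S_{k-1},\ \|u\|=1\}.$$
Our counterexamples use the $C^\infty$ function given by $\psi(s)=\exp(-1/(4-s))$ for $s<4$ and $\psi(s)=0$ otherwise.

**Proposition 2.1.** *A schedule ensures $\liminf_k\|g_k\|=0$ for every $f$ and every exact run if and only if $\sum_k\theta_k^2=\infty$.*

**Proof.** (a) Sufficiency. In an exact run, $g_k\perp\mathcal S_{k-1}$. Hence (2.1) yields $\sum_k\theta_k^2\|g_k\|^2\le2L(f_0-f_*)$.

(b) Necessity. Suppose that $\sum_k\theta_k^2<\infty$. An exact run may stand still when a subspace is repeated, so we can assume $\mathcal S_k\ne\mathcal S_{k-1}$. If only finitely many terms remain, the construction below is finite.

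We choose points $x_k$ with $x_{k+1}\in A_k:=x_k+\mathcal S_k$ such that
$$\|x_k-x_j\|\ge7\quad(j\ne k),\qquad \operatorname{dist}(x_k,A_j)\ge7\quad(j\ne k-1,k).$$
Given $x_0,\dots,x_{k-1}$, take a nonzero $s\in\mathcal S_{k-1}$ outside every $\mathcal S_j\ne\mathcal S_{k-1}$ with $j\le k$. Set $x_k=x_{k-1}+ts$ with $t$ large. Then $x_k$ and $A_k$ are far from all earlier points, and $x_k$ is far from each earlier $A_j$ with $\mathcal S_j\ne\mathcal S_{k-1}$. If $j\le k-2$ and $\mathcal S_j=\mathcal S_{k-1}$, then $j\le k-3$ and $\operatorname{dist}(x_k,A_j)=\operatorname{dist}(x_{k-1},A_j)\ge7$.

Let $u_k$ attain the minimum defining $\theta_k$. Let $u_0\perp\mathcal S_0$ be a unit vector and $\theta_0=0$. Define
$$f(x)=-\sum_k\lambda_k\psi(\|x-x_k+u_k\|^2),\qquad \lambda_0=1,\quad\lambda_{k+1}=\lambda_k\exp(\theta_k^2+2^{-k}).$$
The terms have disjoint supports and $\{\lambda_k\}$ is bounded, so Assumption 1.1 holds.

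Only terms $k$ and $k+1$ are nonzero on $A_k$. The least value of the former there is
$$-\lambda_k\psi(1-\theta_k^2)\ge-\lambda_k\exp(\theta_k^2)\psi(1).$$
The least value of the latter is $-\lambda_{k+1}\psi(1)$, which is smaller and is attained only at $x_{k+1}$. Thus $\{x_k\}$ is the unique exact run from $x_0$, and $\|g_k\|\ge2|\psi'(1)|$ for all $k$. ∎

If $2p<n$, then $\theta_k\equiv0$ and no schedule works. The construction relies on distant points with low values, which the next assumption excludes.

**Assumption 2.1.** The level set $\{x:f(x)\le f_0\}$ has diameter at most $R\in(0,\infty)$.

Even under this assumption, finitely many subspaces are not enough, whatever their order.

**Proposition 2.2.** *Let $2p<n$, let $T_1,\dots,T_M$ be distinct $p$-dimensional subspaces with $M\ge2$, and let $\theta=\min_{i\ne j}\|(I-P_{T_j})P_{T_i}\|$. There exist $f\in C^\infty$, $L$, and $R$ such that every schedule taking values in $\{T_1,\dots,T_M\}$ has an exact run satisfying Assumption 2.1 and*
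$$\|g_k\|\ge c\,\theta LR\quad\text{for all }k.$$
*Here $c>0$ depends only on $M$ and $p$.*

**Proof.** For $i\le M$ and $y\in\{0,1\}^M$, let $\phi_i(y)$ be independent standard Gaussian vectors in $T_i$. For a binary $M\times M$ matrix $Y$ with rows $Y_i$, put $x(Y)=\sum_i\phi_i(Y_i)$.

Suppose that $Y_i\ne Y_i'$ and $j\ne i$. Some unit vector $z\perp T_j$ has $\|P_{T_i}z\|\ge\theta$, so $z^\top(x(Y)-x(Y'))$ is Gaussian with variance at least $\theta^2$. Take $r=c_0\theta$ with a small $c_0=c_0(M,p)$. By a union bound, there is a realization in which all $\|x(Y)\|\le1/c_0$ and
$$\operatorname{dist}(x(Y'),x(Y)+T_j)\ge7r\quad\text{whenever $Y$ and $Y'$ differ outside row }j.\tag{2.2}$$
In particular, distinct matrices give points at least $7r$ apart.

Call $j$ *active* for $Y$ if $\sum_{i\ne j}Y_{ij}$ is odd. Changing row $j$ preserves the status of $j$ and can set the status of all other indices arbitrarily. Let $\mathcal Y$ consist of the matrices with exactly two active indices. For $Y\in\mathcal Y$, choose a unit vector $u(Y)$ orthogonal to the two corresponding subspaces, and set
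$$f(x)=-\sum_{Y\in\mathcal Y}\psi\bigl(\|(x-x(Y))/r+u(Y)\|^2\bigr).$$

Let $j$ be active for $Y\in\mathcal Y$. By (2.2), the term of $Y'\in\mathcal Y$ vanishes on $x(Y)+T_j$ unless $Y'$ agrees with $Y$ outside row $j$. In that case $x(Y')\in x(Y)+T_j$ and $u(Y')\perp T_j$. Therefore all such points $x(Y')$ minimize $f$ on $x(Y)+T_j$, with value $-\psi(1)$.

Start at a point $x(Y)$ for which the index of $\mathcal S_0$ is active. At each iteration, select a minimizer for which the index of the next subspace is active. This is an exact run with $\|g_k\|=2|\psi'(1)|/r$. We can take $L=\mathcal O(r^{-2})$ and $R=2/c_0+4r$, which gives the bound. ∎

## 3 A convergent schedule for bounded level sets

Our schedule is built from finite sequences $w_0,\dots,w_N\in\mathbb R^m$. Write $v_i=w_i-w_{i-1}$. For real numbers $t_0,\dots,t_N$, define
$$a_j(t)=tw_0+\sum_{i=1}^j(t-t_i)v_i,\qquad D_{kj}=a_j(t_k)-a_k(t_k).\tag{3.1}$$
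The graph of $a_j$ is a line with slope $w_j$ that meets its predecessor at $t=t_j$.

We call the sequence *rigid* if there is an $\eta>0$ for which the system
$$|\nu_k^\top(w_j-w_k)|\le\nu_k^\top D_{kj}+\eta(1+\|D_{kj}\|),\qquad 0\le j,k\le N,\tag{3.2}$$
has no solution in real numbers $t_k$ and unit vectors $\nu_k\in\mathbb R^m$.

**Lemma 3.1.** *A rigid sequence exists in every dimension $m\ge1$.*

The proof is in Subsection 3.2. Fix one such sequence for each $m$.

Let $e$ be a unit vector, and let $F$, $\operatorname{span}\{e\}$, and $E$ be mutually orthogonal subspaces of $\mathbb R^n$. Identify $E$ isometrically with $\mathbb R^m$. The *block* with aperture $\sigma\in(0,1]$ is the list of subspaces
$$F+\operatorname{span}\{d_j\},\qquad d_j=e+\sigma w_j,\qquad j=0,\dots,N.$$

> **Algorithm 3.1** (OptimIST with rigid blocks)
>
> Input: $f$ and $x_0$. Fix $F$, $e$, and $E$ with $\dim F=p-1$ and $\dim E=n-p$.
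>
> Stage $i\ge1$ consists of two steps.
>
> 1. Set $\sigma_i=\hat\imath^{-1/4}$, where $\hat\imath$ is the largest odd divisor of $i$.
> 2. Perform $N+1$ iterations of Algorithm 2.1 on the block with aperture $\sigma_i$.

This schedule depends only on $n$ and $p$.

The **main idea** is geometric. Next to an iterate with a large gradient lies a ball on which $f$ is lower. If a block makes little progress, then none of its affine subspaces enters any of these balls deeply. Nearly parallel subspaces, however, pass close to every iterate of the block, even after long steps. Rigidity means that they cannot avoid all the balls.

### 3.1 Global convergence and worst-case complexity

**Proposition 3.2.** *Let $x_0,\dots,x_{N+1}$ be a run on one block, with steps of length at most $R$. Put $\Delta=f_0-f_{N+1}+\max_{j\le N}\xi_j$ and $V=F+\operatorname{span}\{e\}+E$. Then*
$$\min_{0\le k\le N}\|P_Vg_k\|\le C_m\left(\frac{\sqrt{L\Delta}}{\sigma}+LR\sigma\right),\tag{3.3}$$
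*where $C_m$ depends only on $m=\dim E$.*

**Proof.** In this proof, $C$ denotes constants depending only on $m$. By monotonicity,
$$f(y)\ge f_k-\Delta\quad\text{for all }y\in x_j+\mathcal S_j\text{ and }0\le j,k\le N,\tag{3.4}$$
and (2.1) gives $\|P_kg_k\|\le\sqrt{2L\Delta}$. Both facts persist if $\Delta$ is increased. We may therefore assume $\Delta>0$ and recover the case $\Delta=0$ as a limit.

Translate $x_0$ to the origin, and set $h=\sqrt{\Delta/L}$ and $t_k=e^\top x_k/h$. Induction on $j$ gives
$$x_j+\mathcal S_j=F+\{h(te+\sigma a_j(t)):t\in\mathbb R\}.$$
Consequently, both points $y=x_k+\sigma hD_{kj}\pm hd_j$ belong to $x_j+\mathcal S_j$.

We have $d_j=d_k+\sigma(w_j-w_k)$ and $h|g_k^\top d_k|\le C\Delta$. Combining (3.4) with $f(y)\le f_k+g_k^\top(y-x_k)+\frac L2\|y-x_k\|^2$ thus yields
$$0\le\sigma h\,g_k^\top\bigl(D_{kj}\pm(w_j-w_k)\bigr)+C\Delta+L\sigma^2h^2\|D_{kj}\|^2.$$
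Since $h|t_k-t_i|\le NR$, formula (3.1) implies $h\|D_{kj}\|\le CR$. Dividing by $\sigma h$, we obtain
$$|g_k^\top(w_j-w_k)|\le g_k^\top D_{kj}+G(1+\|D_{kj}\|),\qquad G=C\left(\frac{\sqrt{L\Delta}}\sigma+LR\sigma\right).$$

If $\|P_Eg_k\|\ge G/\eta$ for all $k$, then the vectors $\nu_k=P_Eg_k/\|P_Eg_k\|$ solve (3.2). Hence $\|P_Eg_k\|<G/\eta$ for some $k$. For this $k$, the other components satisfy $\|P_Fg_k\|\le\sqrt{2L\Delta}$ and $|e^\top g_k|\le C\sqrt{L\Delta}+C\|P_Eg_k\|$. As $\sigma\le1$, this proves (3.3). ∎

The term $LR\sigma$ has the optimal order when $V=\mathbb R^n$ and $2p<n$. Indeed, the distinct subspaces of a block have separation $\theta$ of order $\sigma$. Proposition 2.2 then gives a run with $\Delta=0$ and all gradient norms at least a constant times $LR\sigma$.

**Theorem 3.3.** *Let $1\le p<n$. Every run of Algorithm 3.1 has the following properties.*

*(a) If $\xi_k\to0$ and the steps are bounded, as they are under Assumption 2.1, then $\liminf_k\|g_k\|=0$.*

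*(b) If Assumption 2.1 holds and $\sum_k\xi_k\le LR^2$, then*
$$K_\epsilon\le C\,(LR/\epsilon)^4\quad\text{for all }\epsilon\in(0,LR],$$
*where $C$ depends only on $n-p$.*

**Proof.** Let $\Delta_i$ be the value of $\Delta$ for stage $i$.

(a) Let $R$ bound the steps. Since $\{f_k\}$ converges, $\Delta_i\to0$. Each aperture $\sigma$ used by the algorithm recurs infinitely often, so (3.3) gives $\liminf_k\|g_k\|\le C_mLR\sigma$. These apertures can be arbitrarily small.

(b) The level set contains a global minimizer, so $f_0-f_*\le LR^2/2$. Hence
$$\sum_i\Delta_i\le2LR^2.\tag{3.5}$$
For any positive integer $T$, one of the $T$ odd integers $i\in(2T,4T)$ has $\Delta_i\le2LR^2/T$. For this stage $\sigma_i=i^{-1/4}$, and (3.3) provides an iterate with $\|g_k\|\le3C_mLR\,T^{-1/4}$. Therefore $K_\epsilon\le4(N+1)\lceil(3C_mLR/\epsilon)^4\rceil$. ∎

Convergent schedules are in fact typical. In the next statement, the exceptional null set does not depend on $f$. The function and the run may be chosen with knowledge of the entire schedule.

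**Corollary 3.4.** *Draw the $\mathcal S_k$ independently and uniformly among the $p$-dimensional subspaces. With probability one, the resulting schedule ensures $\liminf_k\|g_k\|=0$ for all $f$ and all runs satisfying Assumption 2.1 and $\xi_k\to0$.*

**Proof.** Take $F$, $e$, and $E$ as in Algorithm 3.1. By the Borel–Cantelli lemma, almost surely every block with rational aperture is a limit of windows $(\mathcal S_k,\dots,\mathcal S_{k+N})$ along some sequence $k\to\infty$.

Fix such a schedule, a run, and a block $(T_0,\dots,T_N)$ with rational aperture $\sigma$. Along a further subsequence, $x_{k+j}\to y_j$ for $0\le j\le N+1$. Then $y_{j+1}-y_j\in T_j$ and $f(y_j)=\lim_kf_k$. For $z\in T_j$,
$$f(y_j+z)=\lim f(x_{k+j}+P_{k+j}z)\ge\lim(f_{k+j+1}-\xi_{k+j})=f(y_{j+1}).$$
Thus $\{y_j\}$ is an exact run on the block with $\Delta=0$. Proposition 3.2 gives $\liminf_k\|g_k\|\le C_mLR\sigma$, and we let $\sigma\to0$. ∎

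### 3.2 Defining the subspaces without using the objective

We begin with $m=2$, where four terms suffice:
$$w_0=(-1,0),\quad w_1=(0,0),\quad w_2=(0,1),\quad w_3=(1,-1).$$
Suppose that (3.2) holds with a small $\eta$. Taking $j=k-1$ shows that $\nu_1=\pm(0,1)+\mathcal O(\eta)$ and $\nu_2=\pm(1,0)+\mathcal O(\eta)$. With $\tau_1=t_2-t_1$ and $\tau_2=t_3-t_2$, we have
$$D_{20}=(-\tau_1,0),\quad D_{23}=(-\tau_2,2\tau_2),\quad D_{12}=(0,-\tau_1),\quad D_{13}=(-\tau_1-\tau_2,\ \tau_1+2\tau_2).$$
For each of these four pairs $(k,j)$, the left side of (3.2) is $1+\mathcal O(\eta)$. The first two inequalities force $\tau_1\tau_2>0$. The last two then force $-\tau_1$ and $\tau_1+2\tau_2$ to have the same sign, which is impossible.

Thus in $\mathbb R^3$, the setting of Powell's examples, Theorem 3.3 applies to line searches along
$$(1,-\sigma_i,0),\quad(1,0,0),\quad(1,0,\sigma_i),\quad(1,\sigma_i,-\sigma_i),\qquad i=1,2,\dots.$$

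For $m>2$, near-orthogonality to $v_k$ no longer determines $\nu_k$. Moreover, the differences between the $t_k$ may have widely different magnitudes. The general proof handles the first difficulty by averaging and the second by selecting suitable parts of the sequence.

**Proof of Lemma 3.1.** Take $2^m-1$ orthonormal bases of $\mathbb R^m$. To each basis $b_1,\dots,b_m$ associate the *tour*
$$0,\ b_1,\ -b_1,\ \dots,\ b_m,\ -b_m,\ 0.$$
Choose the bases so that any $m$ increments taken from $m$ different tours are linearly independent. Independent uniformly random bases have this property almost surely. By compactness, there is then a $\gamma>0$ with the following property.

> **(G)** For any unit vector $\nu$ and any $m$ distinct tours, one of these tours satisfies $|\nu^\top v|\ge\gamma$ for all its increments $v$.

Let $\rho\in(0,1)$ be small, and let $u_1,\dots,u_M$ be a $\rho$-net of the unit sphere. Put $\kappa=\rho/(2M)$ and $\eta=\rho\kappa$. The *probe* is the sequence
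$$0,\ \kappa u_1,\ 0,\ \kappa u_2,\ \dots,\ 0,\ \kappa u_M,\ 0.$$
Its increments have total length $\rho$.

Form $w_0,\dots,w_N$ by listing the tours, each followed by a copy of the probe, and identifying the zeros at the junctions. Below, $C$ denotes constants depending on $m$ and $\gamma$ but **not on $\rho$**. In particular, $\sum_i\|v_i\|\le C$.

Let $J_l$ be the index set of tour $l$, and let $J_l'$ be $J_l$ without its first element. Let $I_l$ be the index set of this tour together with its probe. Consecutive sets $I_l$ share an index. Suppose that (3.2) has a solution, and define
$$s_l=1+\operatorname{diam}\{t_k:k\in I_l\},\qquad s_l'=1+\operatorname{diam}\{t_k:k\in J_l'\}.$$
We derive a contradiction in four steps.

(a) *We have $s_l\le Cs_l'$.* Fix $t^*\in\{t_i:i\in J_l'\}$, and let $k\in I_l$ maximize $T=|t_k-t^*|$. Since $s_l\le1+2T$, it suffices to prove $T\le Cs_l'$. This is clear if $k\in J_l'$.

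Otherwise $\|w_k\|\le\rho$. The tour contains an orthonormal basis and its negative, so some $j\in J_l$ satisfies $(t_k-t^*)\nu_k^\top w_j\le-T/\sqrt m$. Write
$$D_{kj}=(t_k-t^*)w_j+z,\qquad z=a_j(t^*)-a_k(t^*)-(t_k-t^*)w_k.$$
Separating the tour increments from the probe increments in (3.1) gives $\|z\|\le Cs_l'+2\rho T$. Since $\eta\le\rho$, inequality (3.2) implies
$$0\le-T/\sqrt m+Cs_l'+5\rho T.$$
The claim follows if $\rho\le1/(10\sqrt m)$.

(b) *We select $m$ tours.* In the interval $\{1,\dots,2^m-1\}$, select a label $l$ with the largest $s_l$. One side of it contains at least $2^{m-1}-1$ labels. Repeat the selection on that side, and continue until a set $\mathcal L$ of $m$ labels has been selected. Call the last one $l_*$.

For each $l\in\mathcal L$, we have $s_{l'}\le s_l$ for every $l'$ between $l$ and $l_*$, inclusive. Because consecutive sets $I_{l'}$ overlap, all the corresponding $t_i$ lie within $2^ms_l$ of each other. By (3.1),
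$$\|D_{kj}\|\le Cs_l\qquad(k\in I_{l_*},\ l\in\mathcal L,\ j\in J_l).\tag{3.6}$$

(c) *One $\nu_k$ is nearly orthogonal to all its displacements in (3.6).* Let $o$ be the last index of $J_{l_*}$, so that $w_o=0$. The terms of each tour sum to zero. Hence
$$\beta=\sum_{l\in\mathcal L}\frac1{s_l}\sum_{j\in J_l}\bigl(a_j(t)-a_o(t)\bigr)$$
does not depend on $t$.

For every $k\in I_{l_*}$ with $k>o$, formula (3.1) gives $\|a_k(t_k)-a_o(t_k)\|\le\rho s_{l_*}$. Since $s_{l_*}\le s_l$ for $l\in\mathcal L$, evaluating $\beta$ at $t=t_k$ yields
$$\Bigl\|\beta-\sum_{l\in\mathcal L}\sum_{j\in J_l}\frac{D_{kj}}{s_l}\Bigr\|\le C\rho.\tag{3.7}$$
In particular, $\|\beta\|\le C$ by (3.6).

Choose $u_i$ with $\bigl\|\beta-\|\beta\|u_i\bigr\|\le\rho\|\beta\|$. From now on, let $k$ be the index in this probe with $w_k=\kappa u_i$, and write $\nu=\nu_k$. As $D_{k,k-1}=0$, inequality (3.2) gives $|\nu^\top u_i|\le\eta/\kappa=\rho$. Thus $|\nu^\top\beta|\le C\rho$.

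By (3.7), the $m(2m+2)$ numbers $\nu^\top D_{kj}/s_l$ have sum at most $C\rho$. By (3.2) and (3.6), each is at least $-C\rho$. It follows that
$$|\nu^\top D_{kj}|\le C\rho s_l\qquad(l\in\mathcal L,\ j\in J_l).\tag{3.8}$$

(d) *This contradicts (G).* Choose $l\in\mathcal L$ with $|\nu^\top v_i|\ge\gamma$ for all $i\in J_l'$. For such $i$,
$$D_{ki}-D_{k,i-1}=(t_k-t_i)v_i,$$
so (3.8) gives $|t_k-t_i|\le C\rho s_l$. Hence $s_l'\le1+C\rho s_l$. Together with (a), this gives $s_l\le C$ when $\rho$ is small.

Now (3.2), (3.6), and (3.8) imply $|\nu^\top(w_j-w_k)|\le C\rho$ for all $j\in J_l$. Taking two consecutive indices $j$, we obtain $\gamma\le C\rho$. This is false for sufficiently small $\rho$. ∎

### 3.3 Dependence on the dimension and scalability

The sequence just constructed is at least exponentially long in $m$. However, Proposition 3.2 allows $m$ to stay fixed while $n$ grows. Many low-dimensional blocks around a common axis lead to a polynomial bound.

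**Theorem 3.5.** *For every $\alpha>0$, there is a constant $C_\alpha$ with the following property. For each $n\ge2$, there is a schedule of lines such that every run satisfying Assumption 2.1 and $\sum_k\xi_k\le LR^2$ has*
$$K_\epsilon\le C_\alpha\,n^{5+\alpha}(LR/\epsilon)^{6+\alpha}\quad\text{for all }\epsilon\in(0,LR].$$

**Proof.** Fix an integer $m\ge12$ with $6/(m-1)<\alpha$. Constants in this proof depend only on $\alpha$ and $m$. Theorem 3.3 covers $n\le m+1$, so let $n>m+1$.

For each $Q\ge1$, we construct a list of $\mathcal O(n^{5+\alpha}Q^{6+\alpha})$ lines that produces a gradient of norm at most $\epsilon=LR/Q$. Every tail of a run satisfies the same hypotheses. Concatenating the lists for $Q=1,2,4,\dots$ therefore proves the theorem. Set
$$\delta=(108\,Qn^{m/2})^{-1/(m-1)},\quad J=\lceil8Q/\delta\rceil,\quad B=\lceil n\log_2(3/\delta)\rceil,\quad M=2JB.$$

(a) Fix a unit vector $e$. We claim that there are $m$-dimensional subspaces $E_1,\dots,E_M\subset e^\perp$ such that
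$$\#\{i:\|P_{E_i}\nu\|\le\delta\}<B\quad\text{for every unit vector }\nu\perp e.\tag{3.9}$$
Draw them independently and uniformly. For a fixed unit vector $\nu\perp e$ and $0<b<1$, Lemma 2.2(a) of [5] states that
$$\Pr\left[\|P_{E_i}\nu\|^2\le\frac{bm}{n-1}\right]\le\exp\left(\frac m2(1-b+\ln b)\right).$$
The right side is at most $(3b)^{m/2}$. Taking $b=4\delta^2(n-1)/m<1$ gives
$$\Pr[\|P_{E_i}\nu\|\le2\delta]\le(\sqrt n\,\delta)^m=\frac{\delta}{108Q}\le\frac1{12J}.$$
The probability that this occurs for at least $B$ indices is at most $\binom MB(12J)^{-B}\le2^{-B}$. The unit sphere of $e^\perp$ has a $\delta$-net with at most $(3/\delta)^{n-1}<2^B$ points. A union bound over this net proves the claim.

(b) For a small constant $c>0$, put
$$\sigma=\frac{c\delta}{MQ},\qquad\bar\Delta=\frac{(c\delta\sigma\epsilon)^2}{L}.$$
A *round* consists of $M$ blocks with $F=\{0\}$, axis $e$, aperture $\sigma$, and $E=E_1,\dots,E_M$ in turn.

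Suppose that at least $M/2=JB$ blocks of a round have $\Delta\le\bar\Delta$. By (3.3), if $c$ is small enough, each such block $i$ contains an iterate $y_i$ with
$$\|P_{\operatorname{span}\{e\}+E_i}\nabla f(y_i)\|\le\delta\epsilon/4.$$

During the round, the total movement orthogonal to $e$ is $\mathcal O(M\sigma R)$. This is at most $\delta\epsilon/(8L)$ for small $c$. The numbers $e^\top y_i$ lie in an interval of length $R$, which splits into $J$ intervals of length at most $\delta\epsilon/(8L)$. Hence $B$ of the points $y_i$ are within $\delta\epsilon/(4L)$ of each other.

Let $g$ be the gradient at one of these points. Then $\|P_{E_i}g\|\le\delta\epsilon/2$ for $B$ indices $i$, so (3.9) forces $\|P_{e^\perp}g\|<\epsilon/2$. Since $|e^\top g|\le\epsilon/4$, we conclude that $\|g\|\le\epsilon$.

(c) A round without such a gradient therefore contributes more than $M\bar\Delta/2$ to the sum in (3.5). Thus $\lceil4LR^2/(M\bar\Delta)\rceil$ rounds suffice, and this number depends only on $n$, $Q$, and $m$. The number of lines is
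$$\mathcal O\!\left(\frac{Q^4M^2}{\delta^4}\right)=\mathcal O\!\left(\frac{Q^6B^2}{\delta^6}\right)=\mathcal O\!\left(n^{5+\frac3{m-1}}Q^{6+\frac6{m-1}}\log^2(2nQ)\right),$$
which is $\mathcal O(n^{5+\alpha}Q^{6+\alpha})$. ∎

## 4 Historical remarks and open questions

The closest earlier work is that of Powell [11]. He constructed functions of three variables on which cyclic coordinate minimization approaches a closed loop with gradients bounded away from zero; see also [13, Section 3.1]. Propositions 2.1 and 2.2 extend this failure in two directions. The first uses unique minimizers and unbounded iterates. The second uses bounded iterates and ties between minimizers. Both follow the familiar practice of designing the trajectory before the objective, as in [2, 6].

On the positive side, Grippo and Sciandrone [7] proved convergence for two blocks without convexity. Part (a) of the proof of Proposition 2.1 is essentially the two-block argument. For more blocks or general search directions, the known theorems restrict the objective through generalized convexity, uniqueness of subproblem solutions, or related conditions [1, 7, 9, 10]. Alternatively, they control the step by a proximal term [7] or a sufficient decrease test [8]. Random line and subspace methods [3, 12] have probabilistic guarantees for an objective fixed independently of the draws.

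We know of no earlier schedule with $2p<n$ that was proved to work for all smooth objectives with a bounded level set without such modifications, even with no rate. The halving argument in the proof of Lemma 3.1 is a standard device from Ramsey theory, and the net argument in Theorem 3.5 is also standard.

Our bounds count subproblems solved to near-global optimality. They do not compete with the $\mathcal O(n\epsilon^{-2})$ evaluation bound of the safeguarded method in [14]. They also concern only a subsequence of the gradients.

We have not determined the optimal exponent in Theorem 3.3(b). It is at least $2$: on $f(x)=L\|x\|^2/2$, a run can remain at a point with gradient norm $2\epsilon$ while incurring gaps of at most $2\epsilon^2/L$. For $2p<n$, it remains open whether $4$ can be lowered, and whether $4$ is attainable with a constant polynomial in $n$.
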